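# Error Bounds and Continuous Implicit Functions for Lipschitz Inequalities in WCG Spaces or over C-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inequality $f(x,p)\le 0$ with $x$ in a Banach space $X$ and $p$ in a metric space $P$. We assume that $f$ is continuous and that, wherever $f>0$, it is locally Lipschitz in $x$ with partial Clarke subgradients of norm at least $m>0$. If $X$ is weakly compactly generated (WCG), we show that for each $\mu\in(0,m)$ there is a solution $r(x,p)$, continuous in $(x,p)$ near a given solution, with $\mu\|r(x,p)-x\|\le[f(x,p)]_+$. No regularity of the subdifferential in $p$ is required. For unrestricted $X$, the corresponding theorem on continuous dependence on $p$ holds exactly when $P$ has property C.

## 1. Introduction

Let $X$ be a Banach space, $P$ a metric space and $f$ a function on an open set $U\subset X\times P$. Consider the solution sets
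$$S(p)=\{x\in X:(x,p)\in U,\ f(x,p)\le0\}.$$
Suppose that the subgradients of $f(\cdot,p)$ have norm at least $m>0$ outside $S(p)$. Ngai and Théra [18, Theorem 3.2], extending Ledyaev and Zhu [17], proved under mild semicontinuity assumptions that near a given solution the sets $S(p)$ are nonempty and
$$d(x,S(p))\le \frac1m[f(x,p)]_+ ,\tag{1}$$
where $[t]_+=\max\{t,0\}$. Later work includes characterizations of such estimates by slopes [7, 19] and nonlocal versions [5]. Estimate (1) does not provide a solution depending continuously on the data.

Continuous solutions are known in other settings. Michael's selection theorem gives them for suitable perturbations of convex-valued problems [9, 14]. Arutyunov, Izmailov and Zhukovskiy [3] obtained continuous right inverses of finite-dimensional Lipschitz maps under Clarke's rank condition; see also [4]. Without a parameter, retractions onto sublevel sets are obtained by deformation [11, 12]. Outside the convex case, the parametric results known to us control the generalized derivative jointly in $(x,p)$. The hypothesis of [18] concerns each $p$ separately, and it does not even yield a continuous field of descent directions (Example 3.1).

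In this paper we keep that separate hypothesis and strengthen (1) to
$$r(x,p)\in S(p),\qquad \|r(x,p)-x\|\le\frac1\mu[f(x,p)]_+,\tag{2}$$
with $r$ **continuous** and $\mu\in(0,m)$ arbitrary. We assume that $f$ is continuous and locally Lipschitz in $x$ where it is positive, and we use the Clarke subdifferential. Under these assumptions we prove the following.

- If $X$ is WCG, for instance separable or reflexive, then $r$ exists for every metric space $P$.
- If $X$ is arbitrary and $P$ has property C, then (2) can be achieved with $r$ continuous in $p$. Here a bound on the weak slope suffices, with no Lipschitz condition.
- Property C is necessary for the semilocal form of the last result, already for $X=\ell_1(P)$.

Our assumptions on $f$ are stronger than those of [18], which admits lower semicontinuous functions and any presubdifferential. Some restriction is unavoidable. In finite dimensions, continuous solutions may fail to exist if one uses the Fréchet or limiting subdifferential, or the Clarke–Rockafellar subdifferential of a continuous non-Lipschitz function.

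Section 2 collects the tools. Section 3 proves the error bound and the implicit function theorem. Section 4 contains the characterization of property C and the counterexamples, and Section 5 gives two applications.

## 2. Preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $B_X=B[0,1]$, and $f_p=f(\cdot,p)$.

For $g$ Lipschitz near $x$, let $g^\circ(x;v)$ and $\partial g(x)$ be the Clarke derivative and subdifferential [10]. If $0<\nu<d(0,\partial g(x))$, then weak\* separation of $\partial g(x)$ from $\nu B_{X^*}$ gives
$$g^\circ(x;v)<-\nu\quad\text{for some unit vector }v.\tag{3}$$

Let $g$ be continuous on an open set $\Omega\subset X$. Its *weak slope* $|dg|(x)$ [13] is the supremum of the $c\ge0$ for which there are $\delta>0$ and a continuous $H:B(x,\delta)\times[0,\delta]\to\Omega$ with
$$\|H(y,t)-y\|\le t,\qquad g(H(y,t))\le g(y)-ct.$$
This is a local notion. By (3), $|dg|(x)\ge d(0,\partial g(x))$ when $g$ is Lipschitz near $x$.

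A metric space has *property C*, or is a *C-space*, if for any open covers $\mathcal U_1,\mathcal U_2,\dots$ there are families $\mathcal V_n$ of pairwise disjoint open sets such that $\mathcal V_n$ refines $\mathcal U_n$ and $\bigcup_n\mathcal V_n$ is a cover. Countable unions of finite-dimensional subspaces of a metric space are C-spaces. So are $F_\sigma$ subsets, in particular open subsets, of metric C-spaces. The Hilbert cube is not a C-space (see [1]).

A Banach space is *WCG* if it is the closed linear span of a weakly compact set. We use three known results.

**(A)** (Amir–Lindenstrauss [2]; see [15].) A WCG space $X$ contains a set $\Gamma$ with dense linear span such that $\{\gamma\in\Gamma:|\langle k,\gamma\rangle|>\varepsilon\}$ is finite for all $k\in X^*$ and $\varepsilon>0$.

**(B)** (Corvellec–Degiovanni–Marzocchi [11, Theorem 2.8].) If $g$ is continuous and $|dg|>\nu>0$ on $\Omega$, there are continuous maps $H:\Omega\times[0,\infty)\to\Omega$ and $\tau:\Omega\to(0,\infty)$ such that $\|H(x,t)-x\|\le t$ and $g(H(x,t))\le g(x)$ for all $t$, and $g(H(x,t))\le g(x)-\nu t$ for $t\le\tau(x)$.

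**(U)** (Uspenskij [21]; see [16, Theorem 1.1].) A multifunction from a paracompact C-space to a topological space has a continuous selection if its graph is open and its values are nonempty and contractible.

The next proposition reduces the choice of descent directions to countably many continuous fields. For separable $X$, constant fields would do. The general case is in the spirit of Srivatsa's selection theorem [20], which we do not use.

**PROPOSITION 2.1.** *Let $X$ be WCG, $Z$ a metric space, $A\subset Z$ and $L>0$. For $z\in A$ let $\sigma_z:X\to\mathbb R$ be sublinear and $L$-Lipschitz. Suppose that $z\mapsto\sigma_z(v)$ is lower semicontinuous on $A$ for each $v$.*

*Then there are continuous maps $w_n:Z\to B_X$, $n\in\mathbb N$, with the following property. If $z\in A$ and $\sigma_z$ takes a negative value, then some $w_n$ is equal near $z$ to a constant unit vector $w$ with $\sigma_z(w)<0$.*

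*Proof.* Take $\Gamma=-\Gamma$ as in (A). The set $K(z)=\{k\in X^*:k\le\sigma_z\}$ is convex and weak\* compact, with support function $\sigma_z$.

*Step 1.* For $\Lambda\subset\Gamma$, call
$$W=\{k\in X^*:\langle k,v_i\rangle>c_i,\ i=1,\dots,n\}$$
a *$\Lambda$-polyhedron* if $v_i\in\operatorname{span}_{\mathbb Q}\Lambda$ and $c_i\in\mathbb Q$. We claim that
$$A(W)=\{z\in A:K(z)\cap W\ne\emptyset\}$$
is open in $A$. By the minimax theorem, $z\in A(W)$ if and only if
$$\min_{\lambda}\Big[\sigma_z\Big(\sum_i\lambda_iv_i\Big)-\sum_i\lambda_ic_i\Big]>0,$$
where $\lambda$ runs over the unit simplex. Because of the common Lipschitz constant, the bracket is lower semicontinuous in $(z,\lambda)$. The claim follows by compactness of the simplex.

*Step 2.* Let $\mathcal B=\bigcup_n\mathcal B_n$ be a base of $Z$ with each $\mathcal B_n$ discrete. Write $W(\gamma,\varepsilon)=\{k\in W:\langle k,\gamma\rangle>\varepsilon\}$. Given $B\in\mathcal B$, a $\Gamma$-polyhedron $W$, a finite $F\subset\Gamma$ and a rational $\varepsilon>0$, choose, whenever possible, an element
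$$\gamma=\gamma(B,W,F,\varepsilon)\in\Gamma\setminus F\quad\text{with}\quad B\cap A\subset A(W(\gamma,\varepsilon)).$$

For finite $\mathcal G\subset\mathcal B$, let $\Gamma_{\mathcal G}$ be the smallest symmetric set $\Lambda\subset\Gamma$ containing every chosen $\gamma(B,W,F,\varepsilon)$ with $B\in\mathcal G$, $F\subset\Lambda$ and $W$ a $\Lambda$-polyhedron. It is countable and increases with $\mathcal G$. Hence the directed union
$$\Gamma_z=\bigcup\{\Gamma_{\mathcal G}:z\in\textstyle\bigcap\mathcal G\}$$
has the same closure property for all $B\in\mathcal B$ containing $z$.

*Step 3.* Suppose that $z\in A$ and $\sigma_z$ takes a negative value. We show that it does so on $\operatorname{span}_{\mathbb Q}\Gamma_z$.

By density, there are a finite rational combination $v=\sum_{\gamma\in G}a_\gamma\gamma$, with $G\subset\Gamma$, and a rational $\eta>0$ such that $\sigma_z(v)<-2\eta$. Put $w=\sum_{\gamma\in G\cap\Gamma_z}a_\gamma\gamma$, and assume for contradiction that $\sigma_z(w)\ge0$. Then $W_0=\{k:\langle k,w\rangle>-\eta\}$ meets $K(z)$.

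Fix a rational $\varepsilon>0$ with $\varepsilon\sum|a_\gamma|<\eta$. Each $k\in K(z)\cap W_0$ satisfies $\langle k,v-w\rangle<-\eta$. By symmetry of $\Gamma$ and $\Gamma_z$, each such $k$ therefore satisfies
$$\langle k,\gamma'\rangle>\varepsilon\quad\text{for some }\gamma'\in\Gamma\setminus\Gamma_z.\tag{4}$$

Suppose that distinct $\gamma_1,\dots,\gamma_n\in\Gamma_z$, $n\ge0$, have been found such that
$$W_n=\{k\in W_0:\langle k,\gamma_i\rangle>\varepsilon,\ i\le n\}$$
meets $K(z)$. By (4), $z\in A(W_n(\gamma',\varepsilon))$ for some $\gamma'\in\Gamma\setminus\Gamma_z$. By Step 1, this set contains $B\cap A$ for some $B\in\mathcal B$ with $z\in B$. Thus
$$\gamma_{n+1}=\gamma(B,W_n,\{\gamma_1,\dots,\gamma_n\},\varepsilon)$$
is defined, lies in $\Gamma_z$, and continues the induction.

Weak\* compactness now gives $k\in K(z)$ with $\langle k,\gamma_n\rangle\ge\varepsilon$ for all $n$. This contradicts (A), so $\sigma_z(w)<0$.

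*Step 4.* For each $\mathcal G$, list $0$ and the normalized nonzero elements of $\operatorname{span}_{\mathbb Q}\Gamma_{\mathcal G}$ as a sequence $(e_{\mathcal G,l})_l$. Fix positive integers $n_1,\dots,n_r,l,j$. The sets $O=B_1\cap\dots\cap B_r$ with $B_i\in\mathcal B_{n_i}$ form a discrete family. Hence the map equal to
$$\min\{1,j\,d(z,Z\setminus O)\}\;e_{\{B_1,\dots,B_r\},l}$$
on each such $O$, and to $0$ elsewhere, is continuous. There are countably many such maps, and by Step 3 they have the required property. □

The second proposition prepares the use of (U). We shall apply that theorem to descent paths instead of solutions.

**PROPOSITION 2.2.** *Let $g$ be continuous on an open subset $\Omega$ of a Banach space $X$, with $|dg|>\nu>0$ on $\{g>0\}$. Let $b>0$ and $T=b/(2\nu)$, and suppose that $B[u,T]\subset\Omega$ and $g(u)<b$. Then*
$$\mathcal P=\{c\in C([0,T],X):\|c(t)-u\|\le t,\ g(c(t))<b-\nu t\ \text{ for all }t\}$$
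*is nonempty and contractible in the uniform metric.*

*Proof.* Take $H,\tau$ from (B) on $\{g>0\}$, and let $\chi=\min\{1,[4g/b-1]_+\}$. On $\{g>0\}$ set
$$\tilde H(x,h)=H(x,\chi(x)h),\qquad\tilde\tau=\chi\tau+1-\chi.$$
On $\{g<b/4\}$ set $\tilde H(x,h)=x$ and $\tilde\tau=1$. The definitions agree on the overlap, so both maps are continuous, and $\tilde\tau>0$ on $\Omega$.

Let
$$E=\{(x,t):0\le t\le T,\ \|x-u\|\le t,\ g(x)<b-\nu t\}.$$
If $(x,t)\in E$ and $0\le h\le\min\{\tilde\tau(x),T-t\}$, then $(\tilde H(x,h),t+h)\in E$. Indeed, if $g(x)\ge b/2$, then $\chi(x)=1$ and (B) applies. Otherwise $g(\tilde H(x,h))\le g(x)<b/2\le b-\nu(t+h)$.

Given $(x_0,t_0)\in E$ and $t'\in[t_0,T]$, define
$$h_k=\min\{\tilde\tau(x_k),t'-t_k\},\qquad (x_{k+1},t_{k+1})=(\tilde H(x_k,h_k),\,t_k+h_k).$$
As $\sum h_k\le T$, the sequence $(x_k)$ converges in $B[u,T]\subset\Omega$, and so $\inf_k\tilde\tau(x_k)>0$. Consequently $t'-t_k<\tilde\tau(x_k)$ for some $k$. This inequality persists for nearby $(x_0,t_0,t')$, and it makes the sequence constant from index $k+1$ on.

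It follows that $\eta(x_0,t_0,t')=\lim_k x_k$ is continuous, that $(\eta(x_0,t_0,t'),t')\in E$, and that $\eta(x_0,t_0,t_0)=x_0$. The path $\eta(u,0,\cdot)$ belongs to $\mathcal P$. The formula
$$c_r(t)=\eta\big(c(\min\{r,t\}),\min\{r,t\},t\big),\qquad r\in[0,T],$$
defines a homotopy in $\mathcal P$ with $c_T=c$ and $c_0=\eta(u,0,\cdot)$. □

## 3. Continuous Error Bound and Implicit Function Theorem

In this section $X$ is a Banach space, $P$ is a metric space, $U\subset X\times P$ is open and $f:U\to\mathbb R$ is continuous. Put $U^+=\{(x,p)\in U:f(x,p)>0\}$. For $m>0$ we consider two conditions.

**(L$_m$)** For each $(x,p)\in U^+$, $f_p$ is Lipschitz near $x$ and $\|x^*\|\ge m$ for all $x^*\in\partial f_p(x)$.

**(W$_m$)** For each $(x,p)\in U^+$, $|df_p|(x)\ge m$.

The first implies the second. The Lipschitz constants and neighborhoods in (L$_m$) may depend arbitrarily on $p$.

A continuous map $u:P\to X$ with graph in $U$ is called *$\mu$-admissible* if
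$$B\big[u(p),\mu^{-1}[f(u(p),p)]_+\big]\times\{p\}\subset U\quad\text{for all }p\in P.$$
When $U=X\times P$, every continuous map is $\mu$-admissible. Our main result is a continuous parametric counterpart of [18, Theorem 3.1].

**THEOREM 3.1.** *Suppose that one of the following holds:*

*(a) $X$ is WCG and $f$ satisfies (L$_m$);*

*(b) $P$ is a C-space and $f$ satisfies (W$_m$).*

*Then for every $\mu\in(0,m)$ and every $\mu$-admissible $u$ there is a continuous $s:P\to X$ such that*
$$s(p)\in S(p),\qquad \mu\|s(p)-u(p)\|\le[f(u(p),p)]_+\qquad\text{for all }p\in P.$$

In case (a) we try countably many directions in turn, as in direct search methods [6]. The acceptance test is made continuous at the cost of summable errors.

*Proof.* Fix $\nu\in(\mu,m)$ and put $a(p)=[f(u(p),p)]_+$.

*Case (a), Step 1: directions.* We find continuous maps $v_n:X\times P\to B_X$ such that for each $(x,p)\in U^+$ there are $n$ and $\delta>0$ with
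$$f(y+tv_n(y,p),p)\le f(y,p)-\nu t\qquad(\|y-x\|\le\delta,\ 0\le t\le\delta).\tag{5}$$

For $j\ge1$, let $A_j$ consist of the $z=(x,p)$ such that $B(x,1/j)\times\{p\}\subset U$ and $f_p$ is $j$-Lipschitz on $B(x,1/j)$. For $z\in A_j$ set
$$\sigma^j_z(v)=\nu\|v\|+\sup\Big\{\frac{f(y+tv,p)-f(y,p)}t:\ t>0,\ y,\,y+tv\in B(x,1/j)\Big\}.$$
By Lebourg's mean value theorem, the supremum equals $\sup\{f_p^\circ(y;v):y\in B(x,1/j)\}$. Hence $\sigma_z^j$ is sublinear and $(j+\nu)$-Lipschitz. It is lower semicontinuous in $z\in A_j$, because each quotient is continuous in $p$ and the constraint on $(y,t)$ is open in $x$.

Apply Proposition 2.1 with $Z=X\times P$ to each $A_j$, and list all the resulting maps as $(v_n)$. If $(x,p)\in U^+$, then for large $j$ we have $(x,p)\in A_j$, and $\sigma^j_{(x,p)}$ takes a negative value by (3). This gives (5).

*Step 2: iteration.* Choose $\varepsilon_k>0$ with $\sum_{k\ge0}\varepsilon_k=\nu/\mu-1$. Let $(n_k,\delta_k)_{k\ge0}$ take every value in $\mathbb N\times\{1,\frac12,\frac13,\dots\}$ infinitely often. Starting from $x_0=u$, we construct continuous maps $x_k:P\to X$ with graphs in $U$ such that $a_k(p)=[f(x_k(p),p)]_+$ satisfies
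$$\nu\|x_k-u\|+a_k\le\Big(1+\sum_{i<k}\varepsilon_i\Big)a.\tag{6}$$
The argument $p$ is omitted where no confusion can arise.

Suppose that $x_k$ is given. By (6), $B[x_k,a_k/\nu]\subset B[u,a/\mu]$, so $f_p$ is defined on this ball. Put
$$h_k(p)=v_{n_k}(x_k(p),p),\qquad \ell_k=\min\{\delta_k,a_k/\nu\}.$$
On the open set $\{a_k>0\}$ we have $a>0$ by (6), and we define the continuous functions
$$e_k=\max_{0\le\theta\le1}\big[f(x_k+\theta\ell_kh_k,p)-a_k+\nu\theta\ell_k\big]\ge0,\qquad t_k=\ell_k\Big[1-\frac{e_k}{\varepsilon_ka}\Big]_+.$$
Elsewhere put $t_k=0$. Since $0\le t_k\le a_k/\nu$, the function $t_k$ is continuous on $P$. So is $x_{k+1}=x_k+t_kh_k$.

If $t_k>0$, then $e_k<\varepsilon_ka$, whence $f(x_{k+1},p)\le a_k-\nu t_k+\varepsilon_ka$, and the right side is nonnegative. If $t_k=0$, then $a_{k+1}=a_k$. In both cases
$$a_{k+1}+\nu t_k\le a_k+\varepsilon_ka,\tag{7}$$
which gives (6) for $k+1$.

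*Step 3: the limit.* Summing (7), we obtain
$$\nu\sum_{i\ge k}t_i\le R_k:=a_k+a\sum_{i\ge k}\varepsilon_i.$$
Thus $x_k$ converges pointwise to a map $s$ with $\nu\|s-x_k\|\le R_k$. By (6), $\mu\|s-u\|\le a$, so $(s(p),p)\in U$.

Suppose that $f(s(p),p)>0$ for some $p$. Take $n$ and $\delta=1/j$ satisfying (5) at $(s(p),p)$. For infinitely many $k$ we have $(n_k,\delta_k)=(n,\delta)$, $\|x_k(p)-s(p)\|\le\delta$ and $a_k(p)>0$. For these $k$, (5) gives $e_k(p)=0$, and therefore
$$t_k(p)=\ell_k(p)\longrightarrow\min\{\delta,f(s(p),p)/\nu\}>0.$$
This contradicts $\sum t_k(p)<\infty$. Hence $s(p)\in S(p)$ and $R_k(p)\to0$ for every $p$.

Finally, given $p_0$ and $\varepsilon>0$, choose $k$ with $R_k(p_0)<\nu\varepsilon$. As $R_k$ is continuous, $\|s-x_k\|<\varepsilon$ near $p_0$. Since $x_k$ is continuous, it follows that $s$ is continuous at $p_0$.

*Case (b).* The open set $Q=\{a>0\}$ is a C-space. On $Q$ put $b_k=2^{-k}\nu a/\mu$ and $T_k=b_k/(2\nu)$. Starting from $u_0=u|_Q$, we construct continuous maps $u_k:Q\to X$ with
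$$f(u_k(p),p)<b_k(p),\qquad \|u_k-u\|\le(1-2^{-k})a/\mu.\tag{8}$$

Let $Y=\{c\in C([0,1],X):\|c(\theta)\|\le\theta\text{ for all }\theta\}$. Given $u_k$, we have $B[u_k,T_k]\subset B[u,a/\mu]$, so we may define
$$\Phi(p)=\big\{c\in Y:\ f(u_k(p)+T_k(p)c(\theta),p)<(1-\theta/2)\,b_k(p)\ \text{ for all }\theta\in[0,1]\big\}.$$
The graph of $\Phi$ is open in $Q\times Y$, by continuity of $f$ and compactness of $[0,1]$. After rescaling, $\Phi(p)$ is the set $\mathcal P$ of Proposition 2.2 for $f_p$, $u_k(p)$ and $b_k(p)$. By (U), $\Phi$ has a continuous selection $p\mapsto c_p$. Then
$$u_{k+1}(p)=u_k(p)+T_k(p)c_p(1)$$
satisfies (8) for $k+1$.

Since $\|u_{k+1}-u_k\|\le2^{-k-1}a/\mu$, the maps $u_k$ converge locally uniformly on $Q$. By (8), the limit $s$ satisfies $\mu\|s-u\|\le a$ and $s(p)\in S(p)$. Put $s=u$ outside $Q$. The same estimate gives continuity at the points where $a=0$. □

For functions satisfying our hypotheses, the next theorem contains the conclusion of [18, Theorem 3.2], since letting $\mu\uparrow m$ in (2) gives (1).

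**THEOREM 3.2.** *Assume (a) or (b), and let $\bar x\in S(\bar p)$. There are open neighborhoods $V$ of $\bar x$ and $W$ of $\bar p$ such that, for every $\mu\in(0,m)$, some map $r:V\times W\to X$ satisfies (2) and $r(\bar x,W)\subset V$, and moreover:*

- *in case (a), $r$ is continuous on $V\times W$;*
- *in case (b), $r(x,\cdot)$ is continuous on $W$ for each $x\in V$.*

*Proof.* Choose $\rho>0$ and $W$ with $B[\bar x,2\rho]\times W\subset U$. Take $V=B(\bar x,\rho')$ with $\rho'\le\rho$ small, and shrink $W$, so that $f<m\rho/2$ on $V\times W$ and $f(\bar x,\cdot)<m\rho'/2$ on $W$. We may assume that $\mu\ge m/2$.

In case (a), apply Theorem 3.1 with parameter space $V\times W$, the function $(y,(x,p))\mapsto f(y,p)$, and $u(x,p)=x$. In case (b), apply it on the C-space $W$ with $u\equiv x$, for each $x\in V$. These maps $u$ are $\mu$-admissible by the choice of $V$ and $W$. Finally, (2) gives $\|r(\bar x,p)-\bar x\|<\rho'$. □

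**COROLLARY 3.1.** *Let $U=X\times P$.*

*(i) Under (a), for each $\mu\in(0,m)$ there is a continuous $r:X\times P\to X$ satisfying (2).*

*(ii) Under (a) or (b), every continuous selection of $S$ on a closed subset of $P$ extends to a continuous selection on $P$.*

*Proof.* For (i), use the parameter space $X\times P$ as above. For (ii), extend the selection to a continuous $u:P\to X$ by Dugundji's theorem. The map $s$ of Theorem 3.1 equals $u$ wherever $u(p)\in S(p)$. □

**EXAMPLE 3.1.** Let $X=\mathbb C$, viewed as a Euclidean plane, and $P=[0,1]$. Take a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put
$$f(z,0)=1+\operatorname{Re}z,\qquad f(z,p)=1+\operatorname{Re}\big(ze^{i\pi\varphi(|z|/p)}\big)\quad(p>0).$$
Since $|f(z,p)-f(z,0)|\le2p$, the function $f$ is continuous. In polar frames the derivative of $z\mapsto ze^{i\pi\varphi(|z|/p)}$ is a shear, so (L$_m$) holds with $1/m=1+\pi\sup_t|t\varphi'(t)|$.

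However, $\nabla f_0(0)=1$, while $\nabla f_p(0)=-1$ for $p>0$. Thus no field of descent directions is continuous in $(z,p)$, although the theorems above apply.

## 4. Property C and Sharpness of the Assumptions

The following theorem identifies the parameter spaces over which no assumption on $X$ is needed. Its last part shows that (L$_m$) cannot be replaced by (W$_m$) in case (a). It is an analytic counterpart of Uspenskij's characterization of C-spaces by selections [21], and the sets $V_J$ in the proof come from the usual barycentric subdivision of a nerve.

**THEOREM 4.1.** *For a nonempty metric space $P$, the following are equivalent.*

*(i) $P$ is a C-space.*

*(ii) The conclusion of Theorem 3.1 holds for every Banach space $X$, every open $U\subset X\times P$, every $m>0$ and every continuous $f$ satisfying (W$_m$).*

*(iii) For $X=\ell_1(P)$ there is $\mu>0$ with the following property. If $f:X\times P\to\mathbb R$ is continuous, is $3$-Lipschitz in $x$, satisfies (L$_1$) and has $f(0,\cdot)=1$, then $S$ has a continuous selection with $\|s(p)\|\le1/\mu$ for all $p$.*

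*If $P$ is separable, they are also equivalent to:*

*(iv) Statement (iii) holds with $X=\ell_1(\mathbb N)$ and with (W$_1$) in place of (L$_1$).*

*Proof.* Theorem 3.1 gives (i)⇒(ii). Taking $u=0$ and $\mu=1/2$ shows that (ii) implies (iii) and (iv). Now assume (iii), or assume (iv) with $P$ separable. Let $\mathcal U_1,\mathcal U_2,\dots$ be open covers of $P$.

*Step 1: the function.* By paracompactness, for each $n$ there is a locally finite partition of unity $(\varphi_{n,\alpha})_\alpha$ such that, for every $q$, the union of the sets $\{\varphi_{n,\alpha}>0\}$ containing $q$ lies in a member of $\mathcal U_n$. Define the continuous pseudometric
$$d'(p,q)=\sum_{n\ge1}2^{-n-1}\sum_\alpha|\varphi_{n,\alpha}(p)-\varphi_{n,\alpha}(q)|,$$
and denote its open balls by $D(q,r)$. If $d'(p,q)<2^{-n}$, then some $\varphi_{n,\alpha}$ is positive at both points. Hence each $D(q,2^{-n})$ lies in a member of $\mathcal U_n$.

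Let $r_n=2^{-n-1}/n$. Choose a continuous nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r_n)=1/n$. In case (iii) let $I=P$ and $q_i=i$. In case (iv) let $I=\mathbb N$ and let $(q_i)$ be dense in $P$. Put $\rho_i(p)=\mu^{-1}\omega(d'(p,q_i))$ and
$$f(x,p)=1-\sum_{i\in I}x_i+2\sum_{i\in I}\min\{|x_i|,\rho_i(p)\},\qquad x\in\ell_1(I).\tag{9}$$
This function is $3$-Lipschitz in $x$. It is continuous in $p$ by dominated convergence, hence jointly continuous, and $f(0,\cdot)=1$.

Let $e_i$ denote the unit vectors of $\ell_1(I)$. In case (iii), $\rho_p(p)=0$, so $f(x+te_p,p)=f(x,p)-t$. Thus (L$_1$) holds.

In case (iv), fix $p$ and $\varepsilon>0$, and choose $i_k$ with $\rho_{i_k}(p)\le\varepsilon2^{-k-1}$ for $k\ge0$. Let $c:(0,1]\to\ell_1$ satisfy $c(2^{-k})=e_{i_k}$ and be affine between these points. Set $H(y,t)=y+tc(t)$ and $H(y,0)=y$. Then $H$ is continuous and $\|H(y,t)-y\|=t$. For $2^{-k-1}\le t\le2^{-k}$ only the coordinates $i_k$ and $i_{k+1}$ change, so
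$$f(H(y,t),p)\le f(y,p)-t+2\rho_{i_k}(p)+2\rho_{i_{k+1}}(p)\le f(y,p)-(1-4\varepsilon)t.$$
Thus (W$_1$) holds.

*Step 2: the refinements.* Let $s$ be a continuous selection of $S$ with $\|s\|\le1/\mu$. By (9),
$$2\sum_i\min\{|s_i(p)|,\rho_i(p)\}\le\|s(p)\|-1.\tag{10}$$
Put $g_i(p)=[|s_i(p)|-\rho_i(p)]_+$. The map $(x,p)\mapsto([|x_i|-\rho_i(p)]_+)_i$ into $\ell_1(I)$ is $1$-Lipschitz in $x$ and continuous in $p$. Hence $g=(g_i):P\to\ell_1(I)$ is continuous.

If $g(p)=0$, then (10) reads $2\|s(p)\|\le\|s(p)\|-1$, which is impossible. So $g$ never vanishes. Inequality (10) also gives
$$\sum_{i:\,g_i(p)>0}\rho_i(p)<1/\mu.\tag{11}$$

For finite nonempty $J\subset I$, consider the open set
$$V_J=\Big\{p:\min_{i\in J}g_i(p)>\sup_{i\notin J}g_i(p)\Big\},$$
where an empty supremum is $0$. These sets cover $P$: take for $J$ the set of indices at which $g(p)$ is largest. If $J\ne J'$ have the same cardinality, then $V_J\cap V_{J'}=\emptyset$.

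Let $|J|=n$ and $p\in V_J$. By (11), $\rho_i(p)<1/(\mu n)$ for some $i\in J$. Therefore
$$V_J\subset\bigcup_{i\in J}D(q_i,r_n).$$
Join $i,j\in J$ by an edge when $D(q_i,r_n)$ meets $D(q_j,r_n)$. For each component $G$ of this graph, put
$$V_{J,G}=V_J\cap\bigcup_{i\in G}D(q_i,r_n).$$
These open sets partition $V_J$. Moreover, $V_{J,G}\subset D(q_i,2nr_n)=D(q_i,2^{-n})$ for any $i\in G$.

Consequently $\mathcal V_n=\{V_{J,G}:|J|=n\}$ is a disjoint open family refining $\mathcal U_n$, and $\bigcup_n\mathcal V_n$ covers $P$. This proves (i). □

Thus the WCG assumption cannot simply be removed from case (a), even locally and with an arbitrary constant.

**COROLLARY 4.1.** *There are a compact metric space $P$, a point $\bar p\in P$ and a continuous $f:\ell_1(\mathfrak c)\times P\to\mathbb R$, satisfying (L$_1$) and $f(0,\bar p)=0$, with the following property. No continuous selection $s$ of $S$ on a neighborhood of $\bar p$ satisfies $\|s(p)\|\le c\,[f(0,p)]_+$ for a constant $c$.*

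*Proof.* Fix open covers witnessing that the Hilbert cube $Q$ is not a C-space. Construct $\rho_i$, $i\in Q$, from them as in case (iii), with $\mu=1$. Let $P$ be the cone $(Q\times[0,1])/(Q\times\{0\})$ with vertex $\bar p$, and set
$$f(x,[q,\lambda])=\lambda-\sum_ix_i+2\sum_i\min\{|x_i|,\sqrt\lambda\,\rho_i(q)\}.$$
Continuity and (L$_1$) follow as before.

For $\lambda>0$, the function $\lambda^{-1}f(\lambda x,[q,\lambda])$ is (9) with $\mu=\sqrt\lambda$. By Step 2 above, every continuous selection on $Q\times\{\lambda\}$ has norm greater than $\sqrt\lambda$ somewhere. On the other hand, $f(0,[q,\lambda])=\lambda$, and every neighborhood of $\bar p$ contains $Q\times\{\lambda\}$ for all small $\lambda$. □

The next two examples concern the other restrictions.

**EXAMPLE 4.1.** Let $X=P=\mathbb C$ and $f(z,p)=\min\{|z-w|:w^2=p\}$. This function is continuous and $1$-Lipschitz in $z$. Outside $S(p)$, all its Fréchet and limiting subgradients in $z$ have norm $1$. As is classical, $S$ has no continuous selection near $p=0$. So these subdifferentials cannot replace Clarke's in (L$_m$).

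**EXAMPLE 4.2.** The Clarke–Rockafellar subdifferential can miss a topological critical point of a continuous function (cf. [8]). We use this phenomenon to show that the Lipschitz requirement in (L$_m$) cannot be dropped from Theorem 3.1.

Let $X=\mathbb R\times\mathbb C$ be Euclidean, $P$ the unit circle, $U=\{(t,z,p):t<1/4\}$ and $a>0$. Put
$$f(t,z,p)=a-t+2\min_{w^2=p}\big|z-w[t]_+^2\big|^{1/2}.$$
We claim that every Clarke–Rockafellar subgradient $x^*$ of $f_p$ has norm at least $1/2$.

If $w$ attains the minimum, the move
$$(t,z)\mapsto\big(t+h,\ z+w([t+h]_+^2-[t]_+^2)\big),\qquad h>0,$$
lowers $f_p$ by at least $h$. Suppose that $t\le0$ or that the minimizing $w$ is unique. Applying this move at nearby points shows that $(v,-1)$, with $v=(1,2w[t]_+)$, is a Clarke tangent to the epigraph. Hence $\langle x^*,v\rangle\le-1$, and $\|v\|<2$ gives the claim.

In the remaining case $t>0$ and $z=iwy$ with $y$ real. Both branches of the minimum are smooth near $(t,z)$, and they agree on the plane $\mathbb R\times iw\mathbb R$. So the projection of $x^*$ onto this plane is
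$$\big(2\kappa-1,\ \kappa y/t^3\big),\qquad \kappa=(1+y^2/t^4)^{-3/4}.$$
If $|2\kappa-1|<1/2$, then $1/4<\kappa<3/4$. This forces $|y|>t^2/2$, whence $\kappa|y|/t^3>1/(8t)>1/2$. The claim is proved.

The map $u=0$ is $\mu$-admissible when $a<\mu/4$. However, $f(t,z,p)\le0$ implies that $t\ge a$ and that $|z/t^2-w|<1/4$ for exactly one square root $w$ of $p$. A continuous selection of $S$ would therefore give a continuous square root on the circle, which does not exist.

We do not know whether case (a) extends to all the smooth Banach spaces considered in [18].

## 5. Applications

The first application is an implicit function theorem for constraint systems, which includes equations by taking $C=\{0\}$. In contrast with the right inverse theorem of [3], the parameter may enter in any continuous way. Nothing is assumed about the dependence of the derivatives on it.

**COROLLARY 5.1.** *Let $X$ be WCG, $P$ a metric space, $Y$ a Banach space and $C\subset Y$ closed and convex, with distance function $d_C$. Let $F$ be a continuous map from an open set $U\subset X\times P$ to $Y$, with $F(\bar x,\bar p)\in C$. Assume one of the following:*

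- *each $F(\cdot,p)$ is of class $C^1$, and $\mathcal A(x,p)=\{D_xF(x,p)\}$;*
- *$X$ and $Y$ are Euclidean, each $F(\cdot,p)$ is locally Lipschitz, and $\mathcal A(x,p)$ is its Clarke Jacobian at $x$.*

*Suppose that $\|A^*y^*\|\ge m>0$ whenever $F(x,p)\notin C$, $A\in\mathcal A(x,p)$ and $y^*\in\partial d_C(F(x,p))$. Then for each $\mu\in(0,m)$ there is a continuous map $r$ on a neighborhood of $(\bar x,\bar p)$ with*
$$F(r(x,p),p)\in C,\qquad \mu\|r(x,p)-x\|\le d_C(F(x,p)).$$

*Proof.* The chain rules [10, Theorems 2.3.10 and 2.6.6] show that $f=d_C\circ F$ satisfies (L$_m$). In the Euclidean case we use that $d_C$ is $C^1$ outside $C$. Apply Theorem 3.2. □

Since (L$_m$) imposes nothing where $f=0$, nonlinear error bounds are covered too. In particular, a global Kurdyka–Łojasiewicz inequality yields continuous minimizers.

**COROLLARY 5.2.** *Let $X$ be WCG and $P$ a metric space. Let $g:X\times P\to\mathbb R$ be continuous and locally Lipschitz in $x$, and suppose that $\vartheta(p)=\inf_xg(x,p)$ is finite and continuous. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous with $\varphi(0)=0$, and of class $C^1$ with $\varphi'>0$ on $(0,\infty)$. Assume that*
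$$\varphi'(g(x,p)-\vartheta(p))\,d(0,\partial g_p(x))\ge1\quad\text{whenever }g(x,p)>\vartheta(p).$$
*Then for each $\mu\in(0,1)$ there is a continuous $r:X\times P\to X$ such that $r(x,p)$ minimizes $g_p$ and*
$$\mu\|r(x,p)-x\|\le\varphi(g(x,p)-\vartheta(p)).$$

*Proof.* The function $f(x,p)=\varphi(g(x,p)-\vartheta(p))$ is continuous and satisfies (L$_1$) by the chain rule. Apply Corollary 3.1(i). □
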